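# Extreme Value Estimation for Heterogeneous Data beyond the Root-$k$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the moment, Hill and endpoint estimators based on the $k$ largest of $p$ independent observations with a continuous average distribution. He and Einmahl (2024) proved asymptotic normality at the rate $\sqrt k$ when the heterogeneity of the data has a limit. Under strong heterogeneity their limiting variance is zero. We determine the limit behavior, with no condition on the heterogeneity, at every rate $o(k/\log^2k)$ at which a bias measure of the average distribution is negligible. At such rates that are $o(k^{4/5})$, the normalized error converges if and only if an explicit variance converges, and the limit is normal. The exponent $4/5$ is sharp, except for the moment estimator at extreme value index one. Outside that exception, the possible limits at faster rates form an explicit class of normal mixtures, which contains the Cauchy law.

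**MSC2020 subject classifications:** Primary 62G32, 62G20; secondary 60F05.

**Keywords and phrases:** Endpoint estimation, heterogeneous data, local limit theorem, moment estimator, normal mixture, random threshold.

## 1. Introduction

The extreme value index $\gamma$ is usually estimated from the $k$ largest of $p$ observations, for instance by the estimator of Hill (1975) or the moment estimator of Dekkers, Einmahl and de Haan (1989). For i.i.d. data, and under standard bias conditions, these estimators are asymptotically normal at the rate $\sqrt k$; see de Haan and Ferreira (2006).

This paper concerns independent observations whose distributions differ. Einmahl, de Haan and Zhou (2016) treat proportional tails. Einmahl and He (2023) work with a heavy-tailed average distribution and find that heterogeneity can lower the variance of the Hill estimator. Daouia, Hachem and Stupfler (2026) obtain asymptotic normality for heavy tails under weaker conditions, by derandomizing the threshold.

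The closest work is He and Einmahl (2024), called HE below. Their Theorem 2.3 gives asymptotic normality of the moment estimator at the rate $\sqrt k$ for every $\gamma\in\mathbb R$. It requires a measure of heterogeneity to converge to a function $R$. When $R(1,1)=1$ the limiting variance vanishes, and the theorem says only that the error is $o_P(k^{-1/2})$. Such a degenerate limit already occurs when a power law is observed with additive noise. To our knowledge, no general limit theory covers this case.

Our goal is a theory without conditions on the heterogeneity. We consider all rates $r_p=o(k/\log^2k)$ at which the bias of the average distribution is negligible. For $r_p=o(k^{4/5})$ we give a necessary and sufficient condition for convergence and show that the limit is normal (Theorem 2.3). The choice $r_p=\sqrt k$ recovers the asymptotic normality in HE's theorem under fewer assumptions. Normality can fail at $r_p=k^{4/5}$, and at faster rates we characterize all possible limits (Theorem 2.4). These last two statements need the influence function to jump at the threshold. That holds for the Hill and endpoint estimators, and for the moment estimator when $\gamma\ne1$.

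The proofs condition on the value of the random threshold. The exceeding observations then form a rejective sample, and our conditional variance is the analogue of that in Hájek (1964). We obtain the conditional limit by Fourier inversion, as in Bartlett (1938) and Holst (1981). The non-normal term corresponds to the remainder in the quantile representation of Bahadur (1966), whose mixed normal limit for i.i.d. data is due to Kiefer (1967). We show that heterogeneity can make this remainder the leading term, and we find the exact rate at which this becomes possible.

Section 2 presents the general results and Section 3 a leading example. The proofs are in Sections 4 and 5.

## 2. Asymptotic theory

### 2.1. Tail sums at the random threshold

For each $p$, let $X_i=X_i^{(p)}$, $1\le i\le p$, be independent, with order statistics $X_{1,p}\le\dots\le X_{p,p}$. We assume throughout that the average distribution function $F_p(x)=p^{-1}\sum_i\mathbb P(X_i\le x)$ is continuous. Its quantile function is $Q_p$.

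**Assumption 2.1.** The integers $k=k(p)$ satisfy $k\to\infty$ and $k/p\to0$.

Put $\xi_i=p(1-F_p(X_i))$. The average law of the $\xi_i$ is uniform on $(0,p)$, so
$$\sum_{i=1}^p\mathbb Eh(\xi_i)=\int_0^ph(u)\,du \tag{1}$$
for integrable $h$. Thus $\xi_i$ has a distribution function $G_i$ with a density $f_i$, and $\sum_if_i=1$ on $(0,p)$. Let $\kappa$ be the $(k+1)$-th smallest $\xi_i$. Almost surely, $X_i=Q_p(1-\xi_i/p)$ and $X_{p-k,p}=Q_p(1-\kappa/p)$.

Write $\ell(s)=1+\log(1/s)$. Let $\mathcal G$ be the class of functions $g$ on $(0,\infty)$ that vanish on $[1,\infty)$, agree on $(0,1)$ with a $C^1$ function on $(0,1]$, and satisfy
$$\int_0^1g(s)\,ds=0,\qquad \sup_{0<s<1}|sg'(s)|/\ell(s)<\infty .$$
We call $J=g(1-)$ the *jump* of $g$. For $g\in\mathcal G$ and $0<x\le p$, define
$$N(x)=\sum_i\mathbb 1[\xi_i<x],\qquad L(x)=L_g(x)=\sum_ig(\xi_i/x).$$
By (1), $\mathbb EN(x)=x$ and $\mathbb EL(x)=0$. With $0/0:=0$, set
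$$v(x)=\operatorname{var}N(x),\qquad w(x)=\operatorname{var}L(x),$$
$$c(x)=\frac{\operatorname{cov}(L(x),N(x))}{\sqrt{v(x)}},\qquad \tau(x)=\sqrt{w(x)-c^2(x)} .$$
Write $v_p=v(k)$, and note that $v_p\le k$. In the setting of HE, $v_p/k\to1-R(1,1)$.

Let $\zeta,\zeta'$ be independent standard normal variables. Let $K_p$ be the point of $[k/2,2k]$ nearest to $k-\zeta\sqrt{v_p}$, and define
$$Y_p=c(k)\zeta+\tau(K_p)\zeta'. \tag{2}$$

We say that $S_p$ and $S_p'$ *agree in law up to* $\lambda_p$ if, whenever $A_p/\lambda_p\to\infty$,
$$\mathbb P(S_p'\le y-A_p)-o(1)\le\mathbb P(S_p\le y)\le\mathbb P(S_p'\le y+A_p)+o(1)$$
uniformly in $y\in\mathbb R$. This relation is symmetric and transitive, and it holds if $S_p-S'_p=O_P(\lambda_p)$. If $B_p/\lambda_p\to\infty$, it implies that the Lévy distance between the laws of $S_p/B_p$ and $S_p'/B_p$ tends to zero.

**Theorem 2.1.** *Under Assumption 2.1, for every $g\in\mathcal G$, the variables $L(\kappa)$ and $Y_p$ agree in law up to $\log^2k$.*

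No variance is required to converge or to stay away from zero. In (2), $\zeta$ represents the standardized threshold. The law of $Y_p$ can be non-normal because the conditional standard deviation $\tau$ is evaluated at that threshold.

### 2.2. Asymptotic normality of the moment, Hill and endpoint estimators

Put $\gamma_+=\max(\gamma,0)$, $\gamma_-=\min(\gamma,0)$ and $\phi_\gamma(s)=(s^{-\gamma}-1)/\gamma$, with $\phi_0(s)=-\log s$. Abbreviate $\phi=\phi_{\gamma_-}$. Our only further assumption concerns the average distribution.

**Assumption 2.2.** There are $\gamma\in\mathbb R$, $\delta\in(0,1)$, $a_p>0$ and $b_p\in\mathbb R$ such that $Q_p(1-(1+\delta)k/p)>0$ for large $p$, and
$$e_p(s)=\frac{\log Q_p(1-ks/p)-b_p}{a_p}-\phi(s)$$
satisfies
$$\varepsilon_p:=|a_p-\gamma_+|+\sup_{|s-1|\le\delta}|e_p(s)|+\int_0^1|e_p(s)|\big(\ell(s)+|e_p(s)|\big)ds\to0 .$$
When the target is an endpoint $x^*>0$, we require $\gamma<0$ and include the further term $|\log x^*-b_p+a_p/\gamma|/a_p$ in $\varepsilon_p$.

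The number $\varepsilon_p$ measures bias. It can be taken to be zero if $F_p$ is a fixed Pareto distribution.

For $j=1,2$, let
$$M_p^{(j)}=\frac1k\sum_{i=0}^{k-1}(\log X_{p-i,p}-\log X_{p-k,p})^j,\qquad \Psi(m_1,m_2)=1-\frac12\Big(1-\frac{m_1^2}{m_2}\Big)^{-1}.$$
With $\hat\gamma_-=\Psi(M_p^{(1)},M_p^{(2)})$, the Hill, moment and endpoint estimators are
$$\hat\gamma_H=M_p^{(1)},\qquad\hat\gamma_M=\hat\gamma_H+\hat\gamma_-,\qquad \hat x_0=X_{p-k,p}\Big(1-\frac{\hat\gamma_H(1-\hat\gamma_-)}{\hat\gamma_M}\Big).$$
We also include $\hat\gamma_H(1+\hat\gamma_-)$, which is HE's combination $\hat\gamma_H+\theta\hat\gamma_-$ with $\theta=\hat\gamma_H$.

Let $\mu_j=\int_0^1\phi^j$, so that $\mu_1=1/(1-\gamma_-)$ and $\mu_2=2\mu_1/(1-2\gamma_-)$. Define the following members of $\mathcal G$:
$$g_j=(\phi^j-\mu_j)\mathbb 1_{(0,1)},\qquad g_-=(1-\gamma_-)^2(1-2\gamma_-)\Big(\frac{1-2\gamma_-}{2}g_2-2g_1\Big).$$
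In the results on estimators, the error $D_p$ and its influence function $g$ are taken from any one row of this table.

| Error $D_p$ | Range | $g$ | Jump $J$ |
|---|---|---|---|
| $\hat\gamma_M-\gamma$ | $\gamma\in\mathbb R$ | $\gamma_+g_1+g_-$ | $(1-\gamma_-)(1-2\gamma_-)-\gamma_+$ |
| $\hat\gamma_H-\gamma$ | $\gamma>0$ | $\gamma g_1$ | $-\gamma$ |
| $\hat\gamma_H(1+\hat\gamma_-)-\gamma$ | $\gamma>0$ | $\gamma(g_1+g_-)$ | $0$ |
| $a_p^{-1}\log(\hat x_0/x^*)$ | $\gamma<0$ | $(1-\frac1\gamma)g_1+\frac{g_-}{\gamma^2(1-\gamma)}$ | $(1-\gamma)/\gamma^2$ |

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, $kD_p=L(\kappa)+O_P(1+k\varepsilon_p)$. Hence $kD_p$ and $Y_p$ agree in law up to $\log^2k+k\varepsilon_p$.*

Call a rate $r_p>0$ *admissible* if
$$r_p\Big(\varepsilon_p+\frac{\log^2k}{k}\Big)\to0 .$$
This is a condition on $k$ and $F_p$ only. We make no claim about other rates. Define
$$\sigma_p^2=\frac{w(k)}{k^2}=\frac1{k^2}\sum_{i=1}^p\operatorname{var}g(\xi_i/k).$$

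**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold and let $r_p$ be admissible. Suppose that at least one of the following holds:*

*(i) $r_p=o(k^{4/5})$;*

*(ii) $r_pv_p^{1/4}=o(k)$;*

*(iii) $J=0$.*

*Then $r_pD_p$ converges in distribution if and only if $r_p\sigma_p$ has a finite limit $\sigma$. In that case $r_pD_p\xrightarrow{d}N(0,\sigma^2)$.*

Taking $r_p=1/\sigma_p$ gives a non-degenerate limit without any convergence of the heterogeneity.

**Corollary 2.1.** *Under Assumptions 2.1 and 2.2, if $k^{4/5}\sigma_p\to\infty$ and $\varepsilon_p=o(\sigma_p)$, then $D_p/\sigma_p\xrightarrow{d}N(0,1)$.*

For comparison with HE, let $R_p(s,t)=k^{-1}\sum_iG_i(ks)G_i(kt)$. Let $dg$ be the Stieltjes measure of $g$ on $(0,1]$, including its mass $-J$ at $1$.

**Corollary 2.2.** *Let Assumption 2.1 hold. Let $u_p,s_p>0$, with $s_p=\gamma$ if $\gamma>0$ and $\sqrt k\,s_p\to0$ if $\gamma\le0$. For endpoint estimation, let $x^*=u_p(1-s_p/\gamma)$. Suppose that for some $\eta,\delta\in(0,1/2)$,*
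$$\sqrt k\sup_{0<x\le1+2\delta}x^{-\eta}\Big|\frac pk\big\{1-F_p\big(u_p(1+s_p\phi_\gamma(x))\big)\big\}-x\Big|\to0. \tag{3}$$
*Then $\sqrt kD_p$ converges in distribution if and only if $k\sigma_p^2$ converges. In particular, if $R_p\to R$ pointwise on $(0,1]^2$, then*
$$\sqrt kD_p\xrightarrow{d}N\Big(0,\int_0^1g^2-\iint R(s,t)\,dg(s)\,dg(t)\Big).$$

Condition (3) is HE's bias condition (8), and their Assumptions 2.1 and 2.4 imply $R_p\to R$ by their Lemma 2.1. The corollary therefore contains the asymptotic normality in their Theorem 2.3. It uses neither their Assumption 2.2 nor their additional tail condition for $\gamma=0$.

### 2.3. Limit laws from the rate $k^{4/5}$ onward

Let $\mathcal M$ be the set of laws of
$$c\zeta+S\zeta',$$
where $c\in\mathbb R$, $S\ge0$ is a random variable, $\zeta$ and $\zeta'$ are standard normal, and $\zeta'$ is independent of $(\zeta,S)$. The variable $S$ may depend on $\zeta$.

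**Theorem 2.4.** *Fix $k$ and continuous distribution functions $F_p$ satisfying Assumptions 2.1 and 2.2, and let $r_p$ be admissible. Consider all row-wise independent arrays with average distribution functions $F_p$.*

*(i) Every limit law of $r_pD_p$ belongs to $\mathcal M$.*

*(ii) If $J\ne0$ and $r_p/k^{4/5}\to\infty$, then every law in $\mathcal M$ is the limit of $r_pD_p$ for some such array.*

*(iii) Let $J\ne0$ and $r_p=k^{4/5}$, and let $s_0\in(0,1)$ be a zero of $g$. For some such array, $k^{4/5}\sigma_p\to|g'(s_0)|/\sqrt3>0$ and*
$$k^{4/5}D_p\xrightarrow{d}\Big(\frac{g'(s_0)^2}{3}+\frac{J^2}{2}\max(\zeta,0)\Big)^{1/2}\zeta' .$$

The limit in (iii) has kurtosis larger than 3. Thus, when $J\neq0$, the condition $r_p=o(k^{4/5})$ in Theorem 2.3 cannot be relaxed to $r_p=O(k^{4/5})$. Corollary 2.1 is sharp in the same sense.

The class $\mathcal M$ contains all scale mixtures of centered normal laws. For example, there are independent data with an exactly Pareto average distribution for which $k^{9/10}(\hat\gamma_H-\gamma)$ is asymptotically Cauchy.

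## 3. Leading example: heterogeneous scales with small noise

Let $Z_1,Z_2,\dots$ be i.i.d. and bounded, with mean zero and a continuous distribution function. Put $m_Z=\mathbb E|Z_1-Z_2|/2$. Let $U(t)=t^\gamma$ if $\gamma>0$. If $\gamma<0$, let $U(t)=\exp(-t^\gamma)$ and $x^*=1$. We consider two models:

(A) $X_i=U\big((p/i)(1+\theta_pZ_i)\big)$, where $\gamma\ne0$ and $0<\theta_p\to0$;

(B) $X_i=(p/i)^\gamma+\gamma Z_i$, where $\gamma>0$; here we set $\theta_p=(k/p)^\gamma$.

Model (A) is HE's embedded heterogeneous scales model with vanishing noise. Model (B) is a power law observed with additive noise of fixed size.

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose $k\theta_p/\log^4k\to\infty$. In model (A) with $\gamma<0$, assume also $(k/p)^{|\gamma|}\sqrt{k/\theta_p}\to0$. In model (B), assume also $k\theta_p^3\to0$. Take $a_p=|\gamma|(k/p)^{|\gamma|}$ when $\gamma<0$. Then*
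$$\sqrt{k/\theta_p}\;D_p\xrightarrow{d}N(0,J^2m_Z).$$

In both models the normalization $\sqrt k$ gives the limit zero. In model (B), for instance, the exact rate of the Hill estimator is $\sqrt k\,(p/k)^{\gamma/2}$. The estimator $\hat\gamma_H(1+\hat\gamma_-)$ has $J=0$, so under the conditions of the theorem its error is of smaller order than that of the Hill estimator.

## 4. Proofs from Section 2

Throughout, $\lambda=\log^2k$ and $p$ is large. The letter $C$ denotes constants that do not depend on $p$, $i$ or $x$.

### 4.1. Proof of Theorem 2.1

Write $g=J\mathbb 1_{(0,1)}+g_0$. Then $g_0$ is continuous, vanishes on $[1,\infty)$, and satisfies $|sg_0'(s)|\le C\ell(s)$ on $(0,1)$. For $x\in[k/2,2k]$, differentiating $g_0(u/x)$ in $x$ gives
$$|g(u/x)-g(u/k)|\le|J|\,\mathbb 1[x\wedge k\le u\le x\vee k]+C\frac{|x-k|}{k}\,\ell\Big(\frac u{2k}\Big)\mathbb 1[u<2k]. \tag{4}$$
Also $|g|\le C\ell^2$ on $(0,1)$. For such $x$ and measurable $0\le q\le1$, splitting the integral at $u=1$ gives
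$$\int_0^x|g(u/x)|^jq(u)\,du\le C\lambda^j\Big(1+\int_0^xq\Big),\qquad j=1,2. \tag{5}$$
With $q=f_i$ this yields $\mathbb E|g(\xi_i/x)|^j\le C\lambda^j$.

Since $v=\sum_iG_i(1-G_i)$ and $\sum_iG_i(x)=x$, we have
$$|v(x)-v_p|\le|x-k|. \tag{6}$$
Finally, put $q_x(u)=\sum_if_i(u)(1-G_i(x))\in[0,1]$. Then
$$v(x)=\int_0^xq_x,\qquad \omega(x):=\operatorname{cov}(L(x),N(x))=\int_0^xg(u/x)q_x(u)\,du. \tag{7}$$

**Lemma 4.1.** *Fix $M>0$. The following hold uniformly for $|x-k|\le M\sqrt{v_p}$.*

*(a) $|\sqrt{w(x)}-\sqrt{w(k)}|\le|J||x-k|^{1/2}+O(1)$.*

*(b) If $v_p$ is bounded, then $c(x)=O(\lambda)$.*

*(c) If $v_p\to\infty$, then $\beta(x)=\omega(x)/v(x)$ satisfies $\beta(x)=O(\lambda)$ and $\beta(x)\sqrt{v_p}=c(k)+O(\lambda)$.*

*(d) In all cases, $c(x)=c(k)+O(\lambda)$.*

*Proof.* By independence and (1), the standard deviation of $L(x)-L(k)$ is at most the $L^2(du)$ norm of the right side of (4). That norm is at most $|J||x-k|^{1/2}+C|x-k|/\sqrt k$. Since $v_p\le k$, (a) follows.

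By (7), the Cauchy–Schwarz inequality and (5),
$$c^2(x)\le\int_0^x g^2(u/x)q_x(u)\,du\le C\lambda^2(1+v(x)).$$
Together with (6), this gives (b) and the first claim in (c).

Next, $|q_x-q_k|\le1$ and $\int_0^p|q_x-q_k|=|x-k|$. Hence (4), (5) and (7) give $|\omega(x)-\omega(k)|\le C\lambda(1+|x-k|)$. If $v_p\to\infty$, then $v(x)\sim v_p$ and
$$\beta(x)-\beta(k)=\frac{\omega(x)-\omega(k)+\beta(k)(v_p-v(x))}{v(x)}=O(\lambda/\sqrt{v_p}).$$
This completes (c).

If $v_p\to\infty$, then (d) follows from (c), because $c(x)=\beta(x)\sqrt{v(x)}$ and $\sqrt{v(x)}-\sqrt{v_p}=O(1)$. If $v_p$ is bounded, it follows from (b). The general case follows by passing to subsequences. □

**Lemma 4.2.** *Both $\kappa-k$ and $L(\kappa)-L(k)$ are $O_P(1+\sqrt{v_p})$. In particular, $L(\kappa)=O_P(\sqrt k)$.*

*Proof.* Let $h=M(1+\sqrt{v_p})$. If $|\kappa-k|>h$, then $N(k+h)\le k$ or $N(k-h)>k$. By Chebyshev's inequality and (6), this has probability at most $2(v_p+h)/h^2\le2/M^2+2/M$. On $\{|\kappa-k|\le h\}$, (4) bounds $|L(\kappa)-L(k)|$ by a variable whose mean is at most $Ch$, by (1). The last claim follows from $w(k)\le k\int g^2$. □

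**Lemma 4.3.** *Let $A_p>0$, $\tau_p\ge0$ and $T_p=\max(\tau_p,A_p)$. If $\tau_p/T_p\to\vartheta$ and $S_p/T_p\xrightarrow{d}N(0,\vartheta^2)$, then, uniformly in $y$,*
$$\mathbb P(\tau_p\zeta'\le y-A_p)-o(1)\le\mathbb P(S_p\le y)\le\mathbb P(\tau_p\zeta'\le y+A_p)+o(1).$$

*Proof.* If $\vartheta>0$, the distribution functions of $S_p/T_p$ and $\tau_p\zeta'/T_p$ converge uniformly to the same continuous limit. If $\vartheta=0$, then eventually $T_p=A_p$. Both $|S_p|$ and $|\tau_p\zeta'|$ are then less than $A_p/2$ with probability tending to one. □

The main step is a limit theorem that is local in $N$. Let $N_{-i}$ and $L_{-i}$ be the sums without their $i$-th term, and let $\varphi$ be the standard normal density.

**Lemma 4.4.** *Suppose $v_p\to\infty$ and $A_p/\lambda\to\infty$. Fix $M>0$. For $x=k-z\sqrt{v_p}$, put $\Pi_z(y)=\mathbb P(c(k)z+\tau(x)\zeta'\le y)$. Uniformly in $i$, $y$ and $|z|\le M$,*
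$$\varphi(z)\Pi_z(y-A_p)-o(1)\le\sqrt{v_p}\,\mathbb P\big(N_{-i}(x)=k,\,L_{-i}(x)\le y\big)\le\varphi(z)\Pi_z(y+A_p)+o(1).$$

*Proof.* Take arbitrary sequences $i=i_p$ and $z=z_p\in[-M,M]$, and put $T=\max(\tau(x),A_p)$. By a subsequence argument we may assume $z_p\to z_\infty$ and $\tau(x)/T\to\vartheta$. Define
$$I_j=\mathbb 1[\xi_j<x]-G_j(x),\qquad W_j=g(\xi_j/x)-\mathbb Eg(\xi_j/x)-\beta(x)I_j .$$
Then $\sum_j\mathbb EI_j^2=v(x)\sim v_p$, $\sum_j\mathbb EW_j^2=\tau^2(x)$ and $\sum_j\mathbb EI_jW_j=0$.

Let $I=\sum_{j\ne i}I_j$ and $W=\sum_{j\ne i}W_j$. By (5) and Lemma 4.1(c), $\mathbb EW_i^2=O(\lambda^2)=o(T^2)$. So the covariance matrix of $(I/\sqrt{v_p},W/T)$ tends to $\operatorname{diag}(1,\vartheta^2)$.

We have $|W_j|\le C\lambda+|g(\xi_j/x)|\mathbb 1[\xi_j<1]$. For fixed $\epsilon>0$ and large $p$, the event $|W_j|>\epsilon T$ therefore forces $\xi_j<1$. By (1),
$$\sum_j\mathbb EW_j^2\mathbb 1[|W_j|>\epsilon T]\le\int_0^1(C\lambda+|g(u/x)|)^2du=O(\lambda^2)=o(T^2).$$
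Since also $|I_j|\le1$, the Lindeberg theorem gives
$$\chi_p(u,t):=\mathbb E\exp\big(\mathrm iuI/\sqrt{v_p}+\mathrm itW/T\big)\to e^{-u^2/2-\vartheta^2t^2/2}.$$

To dominate $\chi_p$ we use two elementary inequalities. First, $|\mathbb Ee^{\mathrm iV}|^2\le\exp(-\mathbb E[1-\cos(V-V')])$ for an independent copy $V'$ of $V$. Second, $1-\cos(a+b)\ge(1-\cos b)/2-a^2/2$. Apply them to each factor of $\chi_p$, with $a=t(W_j-W_j')/T$ and $b=u(I_j-I_j')/\sqrt{v_p}$. Since $\operatorname{var}I\ge v_p/2$, for $|u|\le\pi\sqrt{v_p}$ we obtain
$$|\chi_p(u,t)|^2\le\exp\big(t^2-(1-\cos(u/\sqrt{v_p}))\operatorname{var}I\big)\le\exp(t^2-u^2/\pi^2).$$
Fourier inversion for the integer variable $N_{-i}(x)$ and dominated convergence now yield
$$\begin{aligned}\sqrt{v_p}\,\mathbb E\big(e^{\mathrm itW/T}\mathbb 1[N_{-i}(x)=k]\big)&=\frac1{2\pi}\int_{-\pi\sqrt{v_p}}^{\pi\sqrt{v_p}}\chi_p(u,t)\,e^{-\mathrm iu(k-x+G_i(x))/\sqrt{v_p}}du\\&\to\varphi(z_\infty)e^{-\vartheta^2t^2/2}.\end{aligned}$$
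Thus $\sqrt{v_p}\,\mathbb P(N_{-i}(x)=k)\to\varphi(z_\infty)$. Conditionally on $N_{-i}(x)=k$, the variable $W/T$ converges in law to $N(0,\vartheta^2)$. On that event, Lemma 4.1(c) gives
$$L_{-i}(x)=W+\beta(x)(k-x+G_i(x))-\mathbb Eg(\xi_i/x)=W+c(k)z+O(\lambda).$$
Apply Lemma 4.3 to the conditional law of $L_{-i}(x)-c(k)z$. □

We now prove the theorem. Fix $A_p$ with $A_p/\lambda\to\infty$. By passing to subsequences, we may assume that $v_p$ either tends to infinity or is bounded.

Suppose $v_p\to\infty$. Almost surely, $\kappa=\xi_i$ if and only if $N_{-i}(\xi_i)=k$, and then $L(\kappa)=L_{-i}(\xi_i)$. By independence,
$$\mathbb P\big(|\kappa-k|\le M\sqrt{v_p},\,L(\kappa)\le y\big)=\int_{|x-k|\le M\sqrt{v_p}}\sum_if_i(x)\,\mathbb P\big(N_{-i}(x)=k,\,L_{-i}(x)\le y\big)dx .$$
Use $\sum_if_i=1$ and Lemma 4.4. Up to an error $o(1)$ that is uniform in $y$, this probability lies between
$$\mathbb P(|\zeta|\le M,\,Y_p\le y-A_p)\quad\text{and}\quad\mathbb P(|\zeta|\le M,\,Y_p\le y+A_p).$$
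Letting $y\to\infty$ shows that $\mathbb P(|\kappa-k|\le M\sqrt{v_p})\to\mathbb P(|\zeta|\le M)$. Letting $M\to\infty$ finishes this case.

Suppose $v_p$ is bounded. Then $L(\kappa)=L(k)+O_P(1)$ by Lemma 4.2, and $Y_p=\sqrt{w(k)}\,\zeta'+O_P(\lambda)$ by Lemma 4.1(a) and (b). The Lindeberg estimate above also holds for the summands $g(\xi_j/k)-\mathbb Eg(\xi_j/k)$, with $T=\max(\sqrt{w(k)},A_p)$. Along any subsequence on which $\sqrt{w(k)}/T$ converges, Lemma 4.3 therefore applies to $L(k)$. Hence $L(k)$ and $\sqrt{w(k)}\,\zeta'$ agree in law up to $\lambda$. □

### 4.2. Proof of Theorem 2.2

By Lemma 4.2, $t:=\kappa/k=1+O_P(k^{-1/2})$. We work on the event $|t-1|\le\delta$. Exactly $k$ indices have $\xi_i<\kappa$. For these, with $t_i=\xi_i/k$,
$$\frac{\log X_i-\log X_{p-k,p}}{a_p}=t^{-\gamma_-}\phi(\xi_i/\kappa)+e_p(t_i)-e_p(t).$$
Here $0\le\phi(\xi_i/\kappa)\le\ell(t_i\wedge1)$ and $|e_p(t)|\le\varepsilon_p$. So $m_j:=M_p^{(j)}/(a_pt^{-\gamma_-})^j$ differs from $\mu_j+L_{g_j}(\kappa)/k$ by at most
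$$\frac Ck\sum_{i=1}^p\big(|e_p(t_i)|+\varepsilon_p\big)\big(\ell(t_i\wedge1)+|e_p(t_i)|\big)\mathbb 1[t_i\le1+\delta].$$
By (1), this bound has mean $O(\varepsilon_p)$. Together with Lemma 4.2, we get
$$m_j-\mu_j=L_{g_j}(\kappa)/k+O_P(\varepsilon_p)=O_P(k^{-1/2}+\varepsilon_p). \tag{8}$$

Write $m=(m_1,m_2)$ and $\mu=(\mu_1,\mu_2)$. We have $\hat\gamma_-=\Psi(m)$ and $\hat\gamma_H=a_pt^{-\gamma_-}m_1=\gamma_+m_1+O_P(\varepsilon_p)$. In the first three rows of the table, therefore, $D_p=H(m)+O_P(\varepsilon_p)$, where $H(m)$ equals, respectively,
$$\gamma_+m_1+\Psi(m)-\gamma,\qquad\gamma(m_1-1),\qquad\gamma m_1(1+\Psi(m))-\gamma .$$
In the fourth row, $a_p\le\varepsilon_p$ and $\log(X_{p-k,p}/x^*)=a_pt^{-\gamma}/\gamma+O(a_p\varepsilon_p)$. Expanding the logarithm of the second factor of $\hat x_0$ gives
$$D_p=t^{-\gamma}H(m)+O_P(\varepsilon_p),\qquad H(m)=\frac1\gamma+m_1-\frac{m_1}{\Psi(m)} .$$

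Direct calculation shows that $\Psi(\mu)=\gamma_-$ and $\sum_j\partial_j\Psi(\mu)g_j=g_-$. In every row, $H$ is thus smooth near $\mu$, with $H(\mu)=0$ and $\sum_j\partial_jH(\mu)g_j=g$. Taylor's formula and (8) give
$$H(m)=L_g(\kappa)/k+O_P(1/k+\varepsilon_p).$$
The factor $t^{-\gamma}$ in the fourth row changes this by $O_P(1/k+\varepsilon_p)$. This proves the first claim, and Theorem 2.1 gives the second. □

### 4.3. Proof of Theorem 2.3

The exponent $4/5$ comes from the following cubic inequality.

**Lemma 4.5.** *Each $g$ in the table has a zero in $(0,1)$, and all such zeros are simple. Moreover, $v^3(x)\le Cx^2w(x)$ for $0<x\le p$.*

*Proof.* On $(0,1)$ we have $g=P\circ\phi$, where $P$ is a polynomial of degree one or two. Since $\int_0^1g=0$, both $g$ and $P$ change sign. All roots of $P$ are therefore simple, and $\phi'\ne0$ on $(0,1]$.

If $\gamma\ge0$, then $|g(0+)|=\infty$. If $\gamma<0$, then $g(0+)$ equals $(1-\gamma)(1-2\gamma)(1+\gamma)/(2\gamma^2)$ for the moment estimator and $(1-\gamma)/(2\gamma^4)$ for the endpoint estimator. It vanishes only for the moment estimator at $\gamma=-1$. There $\phi(s)=1-s$, so this zero is simple too. In all cases there is thus a constant $C_0$ with
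$$\operatorname{Leb}\{s\in(0,1):|g(s)|\le a\}\le C_0a,\qquad a>0 .$$

By the Cauchy–Schwarz inequality, $\operatorname{var}g(\xi_i/x)\ge(1-G_i(x))\mathbb Eg^2(\xi_i/x)$. Summing over $i$ gives
$$w(x)\ge\int_0^xg^2(u/x)q_x(u)\,du.$$
Assume $v(x)>0$ and take $a=v(x)/(2C_0x)$. By (7) and $q_x\le1$, the integral of $q_x$ over $\{u<x:|g(u/x)|>a\}$ is at least $v(x)/2$. Hence $w(x)\ge a^2v(x)/2$. □

Put $B=k/r_p$. Admissibility means $B/(\lambda+k\varepsilon_p)\to\infty$. By Theorem 2.2,
$$r_pD_p\text{ converges in law if and only if }Y_p/B\text{ does, with the same limit.} \tag{9}$$
Replacing $\zeta'$ by $-\zeta'$ does not change the law of $Y_p$. Taking the sum and the difference of the two versions shows that
$$\text{if }Y_p=O_P(B),\text{ then }c(k)=O(B)\text{ and }\tau(K_p)=O_P(B). \tag{10}$$

Assume that either $r_pD_p$ converges in law or $r_p\sigma_p=\sqrt{w(k)}/B$ has a finite limit. Then there are points $x_p$ with
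$$|x_p-k|\le\sqrt{v_p},\qquad w(x_p)=O(B^2).$$
In the second case take $x_p=k$. In the first, (9) and (10) give such points with $\tau(x_p)=O(B)$, and $c(x_p)=O(B)$ by Lemma 4.1(d).

By (6), $v_p\le2v(x_p)+1$. Lemma 4.5 then gives $\sqrt{v_p}=O((kB)^{1/3})$. Under (i) we have $k=o(B^5)$, so $\sqrt{v_p}=o(B^2)$, which is (ii).

Under (ii) or (iii), Lemma 4.1(a) gives $\sqrt{w(x)}=\sqrt{w(k)}+o(B)$ uniformly for $|x-k|\le M\sqrt{v_p}$, for every $M$. In particular, $w(k)=O(B^2)$. With Lemma 4.1(d) we obtain $\tau^2(K_p)=\tau^2(k)+o_P(B^2)$, and so
$$Y_p/B=\big(c(k)\zeta+\tau(k)\zeta'\big)/B+o_P(1).$$
The leading term has law $N(0,r_p^2\sigma_p^2)$. By (9), this proves both implications and identifies the limit. □

### 4.4. Proof of Corollary 2.2

Take $a_p=s_p$ and $b_p=\log u_p$. We first show that $\sqrt k\,\varepsilon_p\to0$.

Write the expression inside the absolute value in (3) as $\Lambda(x)-x$. Let $\Delta$ be the larger of $1/k$ and the supremum in (3), and put $\alpha=s_p\mathbb 1[\gamma\le0]$. Then $\sqrt k(\Delta+\alpha)\to0$. The function $\psi(x)=s_p^{-1}\log(1+s_p\phi_\gamma(x))$ satisfies $0\le\phi-\psi\le\alpha\phi^2$ on $(0,1+2\delta]$. If $\Lambda(x_1)<s<\Lambda(x_2)$, then $Q_p(1-ks/p)>0$ and
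$$\psi(x_2)\le\phi(s)+e_p(s)\le\psi(x_1).$$

Let $0<s\le1+\delta$. If $\Delta s^{\eta-1}\le1/8$, we may take $x_1=s-3\Delta s^\eta$ and $x_2=s+3\Delta s^\eta$. This gives
$$|e_p(s)|\le C\big(\Delta s^{\eta-1}+\alpha\,\ell^2(s\wedge1)\big).$$
Otherwise $s<1/2$, and monotonicity gives $\phi(s)+e_p(s)\ge\phi(1/2)+e_p(1/2)\ge0$. Taking $x_1=(s/3)^{1/\eta}$ then shows that $|e_p(s)|\le C\ell(s)$. In both cases,
$$|e_p(s)|\le C\min\{1,(\Delta+\alpha)s^{\eta-1}\}\,\ell^2(s\wedge1).$$
The extra term for the endpoint is $O(s_p)$. Hence $\varepsilon_p=O(\Delta+\alpha)$, and Theorem 2.3(i) applies with $r_p=\sqrt k$.

Finally, $\mathbb Eg(\xi_i/k)=-\int G_i(ks)\,dg(s)$, so
$$k\sigma_p^2=\int_0^1g^2-\iint R_p(s,t)\,dg(s)\,dg(t).$$
Since $0\le R_p(s,t)\le\sqrt{st}$ and $\int\sqrt s\,|dg|(s)<\infty$, the last claim follows by dominated convergence. □

### 4.5. Proof of Theorem 2.4

Again put $B=k/r_p$. By (9), it suffices to study $Y_p/B$.

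**Part (i).** By (10), along a subsequence $c(k)/B\to c$ and $(\zeta,\tau(K_p)/B)$ converges in law to some $(\zeta,S)$. The variable $\zeta'$ is independent of these pairs, so the limit is the law of $c\zeta+S\zeta'$.

**The construction.** Divide $[0,p)$ into the unit cells $[m-1,m)$ and match some of them in disjoint pairs. To each unmatched cell assign one variable, uniform on that cell. To each pair assign two variables, both uniform on the union of its two cells. Let these $p$ variables $\xi_i$ be independent. They satisfy (1). Hence $X_i=Q_p(1-\xi_i/p)$ has average distribution function $F_p$, and $p(1-F_p(X_i))=\xi_i$.

Let $s_0\in(0,1)$ be a zero of $g$. Below we choose $\bar s=\bar s(p)\to s_0$ and integers $n\to\infty$ with $n=o(k)$. Match the $2n$ cells nearest to $\bar sk$ with the $2n$ cells following $3k$, and call these *long* pairs. For $x/k\to1$, each of their $4n$ variables is below $x$ with probability $1/2$. Together they contribute $n$ to $v(x)$. Any further pairs are called *local*.

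We compute at points $x=k-z\sqrt n+o(\sqrt n)$ with $z$ fixed, using
$$E(x)=L(x)-g(\bar s)N(x)=\sum_i\big(g(\xi_i/x)-g(\bar s)\big)\mathbb 1[\xi_i<x].$$
With $\tilde c(x)=\operatorname{cov}(E(x),N(x))/\sqrt{v(x)}$, we have
$$c(x)=g(\bar s)\sqrt{v(x)}+\tilde c(x),\qquad\tau^2(x)=\operatorname{var}E(x)-\tilde c^2(x). \tag{11}$$

The unmatched cells contribute at most $1/4$ to $v(x)$, and $O(\lambda^2)=o(B^2)$ to $\operatorname{var}E(x)$. Indeed, the first cell contributes $O(\lambda^2)$ by (5), and the cell containing $x$ contributes $O(1)$. On any other cell $[m-1,m)$ below $x$, the summand oscillates by $O((\log k)/m)$.

**Part (ii).** Here $B=o(k^{1/5})$, so we can choose $n$ with
$$B^4=o(n),\qquad n^3=o(k^2B^2).$$
Given $c\in\mathbb R$, choose $\bar s\to s_0$ with $g(\bar s)=cB/\sqrt n$. This is possible because $s_0$ is a simple zero.

First let $h\ge0$ be a step function, equal to $h_j$ on finitely many bounded intervals $(z_{j-1},z_j)$ and zero elsewhere. Put $n_j=\lfloor2B^2h_j^2/J^2\rfloor=o(\sqrt n)$. In each interval $(k-z_j\sqrt n,\,k-z_{j-1}\sqrt n)$, match the first $n_j$ whole cells with the last $n_j$. There are $O(B^2)$ local variables, so $v_p\sim n$ and $v(x)\sim n$.

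Fix $z$ different from all the $z_j$. The number of local pairs with cells on opposite sides of $x$ is $2B^2h^2(z)/J^2+O(1)$. Each of their variables contributes $J^2/4+o(1)$ to $\operatorname{var}E(x)$. Every other local variable contributes $o(1)$, uniformly. Each summand from a long pair is $O(n/k)$, so the long pairs contribute $O(n^3/k^2)=o(B^2)$. Therefore
$$\operatorname{var}E(x)=B^2h^2(z)+o(B^2).$$
Apply the Cauchy–Schwarz inequality separately to the long pairs and to the remaining variables. This gives
$$\operatorname{cov}(E(x),N(x))=o(B)\sqrt n+O(B^2)=o(B\sqrt n).$$
By (11), $\tau(x)/B\to h(z)$ and $c(x)/B\to c$. Lemma 4.1(d) gives $c(k)/B\to c$. Hence $Y_p/B\to c\zeta+h(\zeta)\zeta'$ almost surely.

The laws of $(\zeta,h(\zeta))$ are weakly dense among all laws of $(\zeta,S)$. To see this, approximate $S$ by a variable with finitely many values, and cut a large bounded range of $\zeta$ into short intervals. Split each interval into subintervals whose normal probabilities equal the joint probabilities of that interval and the values of $S$. Let $h$ take the corresponding value on each subinterval.

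The rows of an array can be chosen separately for each $p$. By a diagonal argument, the set of attainable limits is therefore weakly closed. It thus contains $\mathcal M$.

**Part (iii).** Now $B=k^{1/5}$. Take $n=\lfloor k^{4/5}\rfloor$ and $\bar s=s_0$, so that $E=L$, $\sqrt n\sim B^2$ and $n^3/k^2\sim B^2$. As local pairs, match the $\lfloor\sqrt k\rfloor$ cells following $k$ with the $\lfloor\sqrt k\rfloor$ cells following $2k$. Then $v_p=n$.

Consider a long pair whose lower cell has its center at $s_0k+d$. On that cell, $g(u/x)=g'(s_0)d/k+o(n/k)$, uniformly in $d$. Over the $2n$ cells, $\sum d=O(n)$ and $\sum d^2\sim2n^3/3$. The long pairs thus contribute $B^2g'(s_0)^2/3+o(B^2)$ to $w(x)$. They contribute $o(n^2/k)=o(B\sqrt n)$ to $\omega(x)$.

There are $B^2\max(-z,0)+o(B^2)$ local pairs whose lower cell lies below $x$. The local pairs therefore contribute $B^2J^2\max(-z,0)/2+o(B^2)$ to $w(x)$. Together with the unmatched cells, they contribute $O(B^2)$ to $\omega(x)$. Consequently,
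$$\frac{c(x)}B\to0,\qquad\frac{\tau^2(x)}{B^2}\to\frac{g'(s_0)^2}3+\frac{J^2}2\max(-z,0).$$
Taking $x=k$ gives the claim about $\sigma_p$. Taking $x=K_p$ and using the symmetry of $\zeta$ gives the limit law. □

## 5. Proof of Theorem 3.1

For $0<y\le4k$, we have $X_i>U(p/y)$ if and only if $i<h(y,Z_i)$, and likewise with equalities, where
$$h(y,z)=y(1+\theta_pz)\ \text{ in (A)},\qquad h(y,z)=y\big(1-\gamma z(y/p)^\gamma\big)^{-1/\gamma}\ \text{ in (B)}.$$
Put $d_p=0$ in (A) and $d_p=\theta_p^2$ in (B). Since $Z_1$ is bounded and centered,
$$\nu(y):=p\{1-F_p(U(p/y))\}=\mathbb Eh(y,Z_1)+O(1)=y(1+O(d_p))+O(1),$$
and $\nu(y)=0$ for $y\le1/2$. For $0<x\le2k$, it follows that $Q_p(1-x/p)=U(p/y(x))$, where $y(x)\ge1/2$ and $y(x)=x(1+O(d_p))+O(1)$.

Take $b_p=\log U(p/k)$, and $a_p=\gamma$ if $\gamma>0$. Then $e_p(s)=\phi(y(ks)/k)-\phi(s)$, so
$$|e_p(s)|\le C\big\{d_p+\log(1+1/(ks))\big\},\qquad 0<s\le2 .$$
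For $\gamma<0$ we have $b_p-a_p/\gamma=0=\log x^*$. Integration gives
$$\varepsilon_p=O\big(d_p+\lambda/k+(k/p)^{|\gamma|}\mathbb 1[\gamma<0]\big).$$
The hypotheses therefore make $r_p=\sqrt{k/\theta_p}$ admissible.

Let $\bar H$ be the survival function of $h(y(k),Z_1)$. Then $v_p=\sum_i\bar H(i)(1-\bar H(i))$, and $\bar H(1-\bar H)$ has total variation at most $1/2$. Comparing the sum with an integral gives
$$v_p=\tfrac12\mathbb E|h(y(k),Z_1)-h(y(k),Z_2)|+O(1)\sim k\theta_pm_Z .$$
In particular, condition (ii) of Theorem 2.3 holds.

It remains to compute $w(k)$. Recall that $g=J\mathbb 1_{(0,1)}+g_0$. For $i>2k$ we have $\xi_i\ge\nu(3k/2)>k$, so $g_0(\xi_i/k)=0$. For $i\le2k$ we have $\xi_i=\nu(y)$ with $h(y,Z_i)=i$, and hence $\xi_i=i(1+O(\theta_p))+O(1)$. For a large constant $i_0$, this gives
$$\operatorname{var}g_0(\xi_i/k)\le C(\theta_p+1/i)^2\,\ell^2(i/(2k)),\qquad i_0<i\le2k .$$
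The first $i_0$ terms contribute $O(\lambda^2)$ by (5). Thus
$$\sum_i\operatorname{var}g_0(\xi_i/k)=O(k\theta_p^2+\lambda^2)=o(k\theta_p).$$
It follows that $\sqrt{w(k)}=|J|\sqrt{v_p}+o(\sqrt{k\theta_p})$, so $r_p\sigma_p\to|J|\sqrt{m_Z}$. Theorem 2.3 completes the proof. □

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37**, 577–580.

Bartlett, M. S. (1938). The characteristic function of a conditional statistic. *J. London Math. Soc.* **13**, 62–67.

Daouia, A., Hachem, J. and Stupfler, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: A derandomization theory. TSE Working Paper 26-1727.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer, New York.

Dekkers, A. L. M., Einmahl, J. H. J. and de Haan, L. (1989). A moment estimator for the index of an extreme-value distribution. *Ann. Statist.* **17**, 1833–1855.

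Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. *J. R. Stat. Soc. Ser. B* **78**, 31–51.

Einmahl, J. H. J. and He, Y. (2023). Extreme value inference for heterogeneous power law data. *Ann. Statist.* **51**, 1331–1356.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* **35**, 1491–1523.

He, Y. and Einmahl, J. H. J. (2024). Extreme value inference for general heterogeneous data. CentER Discussion Paper, Tilburg University, version of 6 May 2024.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3**, 1163–1174.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* **9**, 818–830.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38**, 1323–1342.
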